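# The Price of Normal Operation: Exact Error Exponents for Moment Matching from Noise-Free Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moments of a linear system can be computed from a trajectory recorded in normal operation, without a signal generator, if the record is several times longer than the order of the system. We ask what giving up the generator costs when the order is unrestricted. The data are noise-free and the initial state is unknown. The poles lie in a known, sufficiently regular compact set, which may contain unstable points, and the free and forced responses obey a bound relative to this set. With one input direction per interpolation point, the best input of bounded amplitude recovers the moments from $T$ samples with minimax error $e^{-\gamma T+o(T)}$, where $\gamma$ is a difference of two Green functions. Every input that is persistently exciting in a mild quantitative sense, including almost every realisation of Gaussian white noise, has exponent exactly $\gamma/(m+1)$, where $m$ is the number of inputs. No input of subexponential growth achieves a larger fraction uniformly over all frequencies. For a single input, normal operation therefore asymptotically doubles the required record length.

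**Index Terms.** Data-driven control, experiment design, model order reduction, moment matching, potential theory, worst-case identification.

## I. Introduction

Models of thermal, structural and electrical systems often have hundreds or thousands of states. A reduced-order model obtained by moment matching depends on only a few values and derivatives of the transfer function, called moments [2]. These can be measured by driving the system with a signal generator [3].

Mao, Williams, Mylvaganam and Scarciotti [1] compute the moments without a generator, by rewriting a Sylvester equation in terms of data. They point out that the data may then come from normal operation, that the system may be unstable, and that interpolation points may be repeated or lie off the unit circle [1, Remark 4]. Their input-output formula is exact. However, it needs at least $3n+1$ samples for a system of order $n$, and such data also identify the system.

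This article asks how much is lost by using normal-operation data when the record is too short for identification. Under the assumptions listed below, the loss is a factor $m+1$ in record length, where $m$ is the number of inputs. The factor depends neither on the pole region nor on the interpolation points.

*Data-Driven Moment Matching:* Conditions under which a record determines a moment exactly are given in [4]. A numerically robust implementation, with an error indicator and without exact knowledge of the order, is developed in [5]. Frequency responses are estimated from non-steady-state data in [6]. The idea that the initial state acts as one more input is classical in the frequency domain [7], and it suggests the count $m+1$.

*Worst-Case Identification:* Optimal inputs and record lengths have been studied under bounded noise [8], through $n$-widths [9], and for rational models with poles in a given region [10]. Optimal recovery of transfer functions from frequency samples is treated in [11]. We use the standard duality argument of optimal recovery [12].

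*Order-Free Methods:* Marsden and Hazan [13] obtain order-independent prediction guarantees by filtering the output with a polynomial that is small on the spectrum. We borrow this filtering as a proof device. Green functions give the convergence rates of polynomial matrix iterations [14], and this is the model for our analysis of designed experiments.

To our knowledge, these works do not determine the exact error exponent of a given persistently exciting input, or compare it with that of the best experiment.

**Contributions.** We consider noise-free data from single-output systems of arbitrary order, with a pole region satisfying Assumption 1 and responses satisfying the bound (5).

- (I) For a non-derogatory generator matrix, we determine the best error exponent $\gamma$ over all inputs of bounded amplitude, and construct inputs that attain it (Theorem 2).
- (II) We prove that every *rich* input (Definition 1) has exponent exactly $\gamma/(m+1)$ (Theorem 7). Inputs with independent samples, bounded densities and bounded second moments are almost surely rich (Theorem 10).
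- (III) We prove a trade-off for inputs of subexponential growth. One that attains a fraction $\theta$ of the exponent at all frequencies attains at most the fraction $1-m\theta$ at any interpolation point. Richness is also necessary for attaining $1/(m+1)$ at all frequencies for all pole regions (Theorem 8).
- (IV) We show that an unmeasured output disturbance from a known exosystem leaves the exponent of a rich input unchanged (Corollary 7.1).

**Organisation.** Section II recalls moments and Green functions. Section III formulates the problems and gives the estimator. Section IV treats designed experiments. Section V treats normal operation and ends with an example. Section VI concludes, and the Appendix deals with random inputs.

**Notation.** The closed unit disc is $\mathbb D$, the unit circle is $\mathbb T$, and $\iota$ is the imaginary unit. The spectrum of $A$ is $\operatorname{eig}(A)$. For a vector, $|\cdot|$ is the largest modulus of an entry, and $e_j$ is a coordinate vector. We write $\|f\|_E=\max_E|f|$. For a polynomial, $\|\cdot\|_1$ and $\|\cdot\|_2$ are norms of its coefficient vector. The relation $f\lesssim f'$ means $f\le e^{o(T)}f'$ as $T\to\infty$, uniformly over the measures under consideration. The symbol $O(z^{-N})$ refers to $z\to\infty$.

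## II. Preliminaries

### A. Moments and the Sylvester Equation

Consider the real system

$$x(k+1)=Ax(k)+Bu(k),\qquad y(k)=Cx(k),\tag{1}$$

with $u(k)\in\mathbb R^m$, $y(k)\in\mathbb R$ and transfer function $W=[W_1\ \cdots\ W_m]$. Let $S\in\mathbb R^{\nu\times\nu}$ have no eigenvalue in common with $A$, and let $L\in\mathbb R^{m\times\nu}$ have rows $L_i$. The *moments* at $(S,L)$ are the entries of $C\Pi$, where

$$A\Pi-\Pi S=-BL.\tag{2}$$

Substitution shows that $\Pi=\frac1{2\pi\iota}\oint(zI-A)^{-1}BL(zI-S)^{-1}dz$, with the integral taken over small circles around $\operatorname{eig}(S)$. Hence

$$C\Pi=\sum_{i=1}^m L_iW_i(S).\tag{3}$$

### B. Green Functions

The following assumption is in force throughout.

**Assumption 1.** The pole region $K\subset\mathbb C$ is a nonempty finite union of compact connected sets, each with more than one point. It is symmetric about the real axis, it does not contain all of $\mathbb T$, and $\Omega:=\mathbb C\setminus K$ is connected. The pair $(S,L)$ is observable and $\operatorname{eig}(S)\subset\Omega$.

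Set $K_1:=K\cup\mathbb D$, and let $\Omega_1$ be the unbounded component of its complement. Let $g$ and $g_1$ be the Green functions of $\Omega$ and $\Omega_1$ with pole at infinity, extended by zero. They are continuous and subharmonic on $\mathbb C$, and

$$0\le g_1(z)\le\min\{g(z),\log^+|z|\}.$$

Define

$$\gamma:=\min_{z\in\operatorname{eig}(S)}\big(g(z)-g_1(z)\big).\tag{4}$$

On $\Omega$ the function $g-g_1$ is nonnegative and superharmonic, and it is positive on $\mathbb T\setminus K$. Thus $\gamma>0$.

We use three classical facts; see [15, Section 5.5] for the first two. They also hold with $(K_1,\Omega_1,g_1)$ in place of $(K,\Omega,g)$.

- **(P1)** A polynomial $p$ of degree at most $\ell$ satisfies $|p|\le\|p\|_Ke^{\ell g}$ on $\mathbb C$.
- **(P2)** Let $a$ be a Fekete polynomial of $K$ of degree $\ell$, normalised so that $\|a\|_K=1$. Then $\ell^{-1}\log|a|\to g$ locally uniformly on $\Omega$ as $\ell\to\infty$. The zeros $\lambda_j$ of $a$ are simple and lie in $K$. Their Lagrange polynomials are bounded by one on $K$, so $1/|a'(\lambda_j)|\le\operatorname{diam}K$.
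- **(P3)** If $f$ is holomorphic on $\Omega$, $f=O(z^{-N-1})$ and $t>0$, then $|f|\le\|f\|_{\{g=t\}}\,e^{N(t-g)}$ on $\{g\ge t\}$. This is the maximum principle for $\log|f|+Ng$.

## III. Moments from a Short Record

### A. Problem Formulation

Let $\mathcal S_K$ be the set of real plants $(A,B,C,x(0))$, of any order, such that $\operatorname{eig}(A)\subset K$ and

$$|Cp(A)b_i|\le\|p\|_K,\qquad i=0,\dots,m,\tag{5}$$

for every complex polynomial $p$. Here $b_0=x(0)$ and $b_1,\dots,b_m$ are the columns of $B$.

*Remark 1.* Scaling $C$ scales both the output and the moments. Inserting positive constants in (5) therefore changes the errors below only by bounded factors. Up to such constants, (5) holds when $C$, $B$ and $x(0)$ are bounded and $A$ has an eigenvector matrix of bounded condition number. The last condition can be replaced by requiring the numerical range of $A$ to lie in $K$ [16].

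Given $u(0),\dots,u(T-1)$, write $Y_-=[y(0)\ \cdots\ y(T-1)]$. The minimax error is

$$\mathcal E_T(u):=\inf_\phi\ \sup_{\mathcal S_K}\ |C\Pi-\phi(Y_-)|,$$

where $\phi$ is any estimator and may depend on $u$. The worst case is taken for the recorded input, also when that input is random. For $z\in\Omega$, we define $\mathcal E_T(u,z)$ in the same way with $W(z)$ in place of $C\Pi$.

Let $H_{d,N}(u)\in\mathbb R^{md\times N}$ be the Hankel matrix with blocks $u(j+k)$, for $0\le j<d$ and $0\le k<N$. We identify a vector $q\in\mathbb C^{md}$ with $m$ polynomials $q_i$ of degree less than $d$.

**Definition 1.** An input $u$ is *rich* if $|u(k)|\le e^{o(k)}$ and, for every $\kappa>m$,

$$\sigma_{\min}\big(H_{d,\lceil\kappa d\rceil}(u)\big)\ge e^{-o(d)}\qquad\text{as }d\to\infty.$$

This is an asymptotic form of quantitative persistency of excitation [17], and it is our model of normal operation. By Theorem 10, any bounded deterministic signal plus Gaussian white noise of any positive variance is almost surely rich.

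***Problem 1** (Designed Experiment).* Find the decay rate of $\inf\mathcal E_T(u)$ over inputs with $|u(k)|\le1$.

***Problem 2** (Normal Operation).* Find the decay rate of $\mathcal E_T(u)$ for a rich input $u$.

### B. A Direct Estimator

For $\lambda\in K$, define rows $X_i(\lambda)\in\mathbb C^{1\times T}$, indexed by $k=0,\dots,T-1$, through

$$X_0(\lambda)_k=\lambda^k,\qquad X_i(\lambda)_k=\sum_{j<k}\lambda^{k-1-j}u_i(j)\quad(1\le i\le m).$$

These are the state data of first-order systems with pole $\lambda$.

A tuple $\mu=(\mu_0,\dots,\mu_m)$ of complex measures on $K$ is *admissible* if each $\mu_i$ has total variation at most one. Set

$$h_i(z)=\int\frac{d\mu_i(\lambda)}{z-\lambda},\qquad Y(\mu)=\sum_{i=0}^m\int X_i\,d\mu_i,\qquad \eta(\mu)=\sum_{i=1}^mL_ih_i(S),$$

and $h=[h_1\ \cdots\ h_m]$. An admissible $\mu$ is *silent* if $Y(\mu)=0$. Define also

$$\hat u(z)=\sum_{k<T}u(k)z^{-k-1},\qquad \hat y=h_0+h\hat u.$$

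The first $T$ coefficients of $\hat y$ at infinity are the entries of $Y(\mu)$. Thus an admissible $\mu$ is silent exactly when

$$\hat y=O(z^{-T-1}).\tag{6}$$

In [1] the solution of (2) is written as $\Pi=X_-G$. We instead ask one matrix $G$ to satisfy this relation approximately for all first-order systems with a pole in $K$. Its $j$th column $G_j\in\mathbb R^T$ is chosen to minimise the convex function

$$J_j(G_j)=\|X_0G_j\|_K+\sum_{i=1}^m\max_{\lambda\in K}\big|X_i(\lambda)G_j-L_i(S-\lambda I)^{-1}e_j\big|.\tag{7}$$

**Lemma 1.** *Let $R_T$ be the maximum of $|\eta(\mu)|$ over silent $\mu$. Then*

$$\tfrac12R_T\le\mathcal E_T(u)\le R_T,$$

*and $|C\Pi-Y_-G|\le R_T$ on $\mathcal S_K$. The same two-sided bound relates $\mathcal E_T(u,z)$ to the maximum of $|h(z)|$ over silent $\mu$.*

*Proof.* Take a plant in $\mathcal S_K$. By (5) and the Hahn–Banach and Riesz theorems, there is an admissible $\mu$ with $Cp(A)b_i=\int p\,d\mu_i$ for all polynomials $p$. Then $Y_-=Y(\mu)$. Moreover $W=h$ near infinity, hence on $\Omega$, so $C\Pi=\eta(\mu)$ by (3). The $j$th entry of $C\Pi-Y_-G$ is therefore bounded by $J_j(G_j)$.

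The minimum of $J_j$ over $\mathbb C^T$ is a distance to a finite-dimensional subspace of $C(K)^{m+1}$, equipped with the sum of the maximum norms. The unit ball of the annihilator of this subspace is the set of silent measures. By duality, the minimum equals $\max|\eta(\mu)e_j|$ over silent $\mu$. Since $J_j$ is convex and invariant under conjugation, it has a real minimiser. This proves the upper bounds.

Conversely, let $\mu$ be silent. By Carathéodory's theorem we may take it finitely supported, without changing $Y(\mu)$ or $\eta(\mu)$. Define the reflection $\mu^*(E)=\overline{\mu(\bar E)}$, where $\bar E$ is the conjugate set. The measures $(\mu+\mu^*)/2$ and $(\mu-\mu^*)/(2\iota)$ are silent and invariant under reflection. One of them has $|\eta|\ge|\eta(\mu)|/2$.

Realise this measure with $A$ diagonal, $C=[1\ \cdots\ 1]$ and $b_i$ listing the masses. By symmetry, the realisation is similar to a real one, which lies in $\mathcal S_K$. This plant and the plant with $-C$ both give $Y_-=0$, and their moments are opposite. The lower bound follows. The argument for $W(z)$ is the same, with a complex $G$. ∎

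*Remark 2.* The lower bound uses only plants of order $O(T)$. It is also not special to zero outputs. Half of a silent plant can be added in parallel, with either sign, to any plant that satisfies (5) with the constant $1/2$.

## IV. Designed Experiments

We first solve Problem 1. The optimal input is the output of a signal generator, after removal of a part that cannot be distinguished from a free response.

**Theorem 2.** *Suppose that Assumption 1 holds and that $S$ is non-derogatory. Then*

$$\lim_{T\to\infty}-\frac1T\log\ \inf_{|u(k)|\le1}\mathcal E_T(u)=\gamma.$$

*If $K\subset\mathbb D$, this exponent is attained by generator outputs $u(k)=LS^k\omega_0$, with $\omega_0$ depending on $T$.*

*Proof. (Upper bound on the error.)* Let $w$ be a real cyclic vector of $S$, and let $P_z$ be the spectral projector at $z\in\operatorname{eig}(S)$. Define

$$\kappa_z^{-1}:=\nu\max\Big\{1,\ \sup_p|Lp(S)P_zw|\Big\},$$

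where $p$ ranges over polynomials of degree less than $T$ with $\|p\|_{K_1}\le1$. Apply (P1) on arbitrarily small circles around $z$. Cauchy's formula and the continuity of $g_1$ give $\kappa_z\gtrsim e^{-Tg_1(z)}$. Since $\kappa_{\bar z}=\kappa_z\le1$, the vector $\omega_0:=\sum_z\kappa_zP_zw$ is real and bounded in $T$.

On these polynomials, the functional $p\mapsto L_ip(S)\omega_0$ has norm at most one. Hence there is a measure $\varrho_i$ on $K_1$, of total variation at most one, with

$$L_iS^k\omega_0=\int_{K_1}\lambda^k\,d\varrho_i\qquad(0\le k<T).$$

By averaging, we may take $\varrho_i$ invariant under reflection. Set

$$u_i(k):=\int_{\mathbb D}\lambda^k\,d\varrho_i,\qquad f_i(\xi):=\int_{K\setminus\mathbb D}\frac{d\varrho_i(\lambda)}{\xi-\lambda}.$$

This input is real and bounded by one. It equals $LS^k\omega_0$ if $K\subset\mathbb D$.

Let $f$ be the column with entries $f_i$. For silent $\mu$, consider

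$$\Phi(\xi):=h_0(\xi)+h(\xi)\big(L(\xi I-S)^{-1}\omega_0-f(\xi)\big).$$

The term in brackets is $\hat u+O(\xi^{-T-1})$, so $\Phi=O(\xi^{-T-1})$ by (6). The function $\det(\xi I-S)\Phi(\xi)$ is holomorphic on $\Omega$. On each level set $\{g=t\}$ it is bounded independently of $T$ and $\mu$. Applying (P3) with $N=T-\nu$ and arbitrarily small $t$ gives $|\Phi|\lesssim e^{-Tg}$, locally uniformly on $\Omega\setminus\operatorname{eig}(S)$.

The residue of $\xi^j\Phi(\xi)$ at $z\in\operatorname{eig}(S)$ is $\kappa_z\,\eta(\mu)S^jP_zw$. Integration over arbitrarily small circles yields

$$|\eta(\mu)S^jP_zw|\lesssim e^{-T(g(z)-g_1(z))}\le e^{-\gamma T},\qquad 0\le j<\nu.$$

The vectors $S^jP_zw$ span $\mathbb C^\nu$, so $R_T\lesssim e^{-\gamma T}$.

*(Lower bound on the error.)* Let $|u(k)|\le1$. Choose $z$ attaining (4) and a corresponding eigenvector $v$ of $S$. By observability $Lv\ne0$, and we number the inputs so that $L_1v\ne0$.

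Let $a$ be the normalised Fekete polynomial of $K$ of degree $T$. If $z\in\Omega_1$, let $q$ be that of $K_1$ of degree $T-1$; otherwise let $q=1$. By (P2), $|q(z)/a(z)|\gtrsim e^{-\gamma T}$.

Let $p$ be the polynomial part of $q\hat u_1$. The moduli of the coefficients of $q\hat u_1$ sum to at most $T^2$. Hence $|p|\le T^2$ on $\mathbb D$, and $|p|\le|q\hat u_1|+T^2\le2T^2$ on $K\setminus\mathbb D$.

Take $h_0=-p/a$, $h_1=q/a$ and $h_i=0$ for $i>1$. Then (6) holds. By partial fractions and (P2), these functions come from measures on $K$ of total variation at most $2T^3\operatorname{diam}K$. Division by this number gives a silent $\mu$. Since $\eta(\mu)v=h_1(z)L_1v$, we obtain $R_T\gtrsim e^{-\gamma T}$ uniformly in $u$. Lemma 1 completes the proof. ∎

## V. Normal Operation

The solution of Problem 2 has two parts. A determinant identity bounds from below the product of the uncertainties in $h_0,\dots,h_m$. Richness then bounds each uncertainty from above, tightly enough to force equality.

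### A. An Uncertainty Inequality

The next proof combines a maximal-volume selection, as in Auerbach's lemma, with a degree count familiar from Hermite–Padé approximation [18].

**Lemma 3.** *For every input and every $T\ge1$, there are $\lambda_*\in K$ and silent measures $\mu^0,\dots,\mu^m$ whose transforms $h_i^j$ satisfy*

$$\Big|\det\big[h_i^j(z)\big]_{i,j=0}^m\Big|\ \ge\ \frac{e^{-Tg(z)}}{\big((T+1)|z-\lambda_*|\big)^{m+1}},\qquad z\in\Omega.\tag{8}$$

*Proof.* The rows $X_i(\lambda)$, with $0\le i\le m$ and $\lambda\in K$, form a compact set. They span $\mathbb C^{1\times T}$ because the Vandermonde rows $X_0(\lambda)$ do. Choose $T$ of them, $X_{i_l}(\lambda_l)$, whose determinant has maximal modulus.

Let $p(z)=\prod_l(z-\lambda_l)$, and let $\lambda_*$ maximise $|p|$ on $K$. By Cramer's rule,

$$X_j(\lambda_*)=\sum_{l=1}^Tc_{lj}X_{i_l}(\lambda_l),\qquad|c_{lj}|\le1.$$

With $\delta_\lambda$ the unit mass at $\lambda$, the measures

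$$\mu^j=\frac1{T+1}\Big(e_j\delta_{\lambda_*}-\sum_lc_{lj}e_{i_l}\delta_{\lambda_l}\Big)$$

are therefore silent. Writing $c_l=[c_{l0}\ \cdots\ c_{lm}]$, we have

$$Z(z):=(T+1)\big[h_i^j(z)\big]=\frac{I}{z-\lambda_*}-\sum_{l=1}^T\frac{e_{i_l}c_l}{z-\lambda_l}.$$

Each matrix $e_{i_l}c_l$ has rank at most one, so $\det Z$ is affine in each factor $1/(z-\lambda_l)$. Consequently $(z-\lambda_*)^{m+1}p(z)\det Z(z)$ is a polynomial. Its value at $\lambda_*$ is $p(\lambda_*)\neq0$.

Now add $\hat u_i$ times row $i$ to row $0$, for $i=1,\dots,m$. By (6), row $0$ becomes $O(z^{-T-1})$. The other rows are $O(z^{-1})$. Thus $\det Z=O(z^{-T-m-1})$, and the polynomial is constant:

$$\det Z(z)=\frac{p(\lambda_*)}{(z-\lambda_*)^{m+1}p(z)}.$$

Since $|p(\lambda_*)|=\|p\|_K$, (P1) gives (8). ∎

### B. Polynomial Filtering

In this subsection the input may depend on $T$. We assume only that it has *subexponential growth*, that is, $\max_{k<T}|u(k)|\lesssim1$. Then $|\hat u|\lesssim1$ on $|z|\ge1$.

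Fix $\theta\in(0,1]$, put $\ell=\lfloor\theta T\rfloor$, and let $a$ be the normalised Fekete polynomial of $K$ of degree $\ell$. For silent $\mu$, write $ah_i=q_i+r_i$, where

$$q_i(z)=\int\frac{a(z)-a(\lambda)}{z-\lambda}\,d\mu_i,\qquad r_i(z)=\int\frac{a(\lambda)}{z-\lambda}\,d\mu_i.$$

Each $q_i$ is a polynomial of degree less than $\ell$, and

$$|r_i(z)|\le1/\operatorname{dist}(z,K).\tag{9}$$

All our estimates are controlled by the single number

$$M:=\max\{1,\|q_1\|_{\mathbb D},\dots,\|q_m\|_{\mathbb D}\}.$$

**Lemma 4.** *For silent $\mu$ and $i=0,\dots,m$, the following hold.*

1. *$|q_i|\lesssim e^{\ell g}$ and $|q_i|\lesssim Me^{\ell g_1}$, uniformly on $\mathbb C$.*
2. *$|h_i|\lesssim Me^{-\ell(g-g_1)}$, locally uniformly on $\Omega$.*
3. *$|a\hat y|\lesssim Me^{-(T-\ell)g_1}$, locally uniformly on $\Omega_1$.*

*Proof.* On $\{g=t\}$, (P1) gives $|q_i(z)|\le(e^{\ell t}+1)/\operatorname{dist}(z,K)$. By the maximum principle, $\|q_i\|_K\lesssim e^{\ell t}$ for every $t>0$. Hence $\|q_i\|_K\lesssim1$, and (P1) gives the first bound in 1).

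By (6), $a\hat y$ vanishes at infinity, as do the $r_i$. Thus $-q_0$ is the polynomial part of $\sum_{i\ge1}q_i\hat u_i$. The coefficients of $q_1,\dots,q_m$ are bounded by $M$, so $\|q_0\|_{\mathbb D}\lesssim M$. Therefore $\|q_i\|_{K_1}\lesssim M$ for all $i$, and (P1) gives the second bound in 1).

Item 2) follows from $h_i=(q_i+r_i)/a$, item 1), (9) and (P2).

On $\{g_1=t\}$, item 1) and (9) give $|a\hat y|\lesssim Me^{\ell t}$. Since $a\hat y=O(z^{\ell-T-1})$, (P3) yields $|a\hat y|\lesssim Me^{Tt}e^{-(T-\ell)g_1}$ on $\{g_1\ge t\}$. As $t>0$ is arbitrary, item 3) follows. ∎

**Lemma 5.** *If $M\lesssim1$ uniformly over silent measures, then*

$$e^{-(1-m\theta)\gamma T}\lesssim\mathcal E_T(u)\lesssim e^{-\theta\gamma T}.\tag{10}$$

*Proof.* Express $h_i(S)$ by Cauchy's formula on arbitrarily small circles around $\operatorname{eig}(S)$. Item 2) of Lemma 4 gives $R_T\lesssim e^{-\theta\gamma T}$.

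For the lower bound, choose $z$ and $v$ with $L_1v\ne0$ as in the proof of Theorem 2. Modify the matrix in (8) in two steps.

First, if $z\in\Omega_1$, replace row $0$ by the values $\hat y^j(z)$. This leaves the determinant unchanged. The entries of row $0$ are now

$$\lesssim e^{-\ell g(z)-(T-\ell)g_1(z)}.$$

This follows from item 3) and (P2) if $z\in\Omega_1$. Otherwise $g_1(z)=0$ and it follows from item 2).

Second, replace row $1$ by the values $\sum_{i\ge1}(L_iv)h_i^j(z)=\eta(\mu^j)v$. This multiplies the determinant by $L_1v$, and the new entries are at most a constant times $R_T$.

The other $m-1$ rows are $\lesssim e^{-\ell\gamma}$ by item 2). Expanding the determinant and using (8) gives

$$e^{-Tg(z)}\lesssim R_T\,e^{-Tg_1(z)-m\ell\gamma}.$$

Thus $R_T\gtrsim e^{-(T-m\ell)\gamma}$, and Lemma 1 gives (10). ∎

### C. The Exponent of a Rich Input

The two sides of (10) meet at $\theta=1/(m+1)$. It remains to show that richness gives $M\lesssim1$ up to this value. The remainders $r_i$ may contain unstable modes, so we cannot apply a Hankel bound to the whole record. Instead we localise near one frequency, which leads to a smaller Hankel matrix.

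**Lemma 6.** *If $u$ is rich and $0<\theta<1/(m+1)$, then $M\lesssim1$ uniformly over silent measures.*

*Proof.* Suppose that $M\ge e^{\varepsilon T}$ for some $\varepsilon>0$, along a sequence of horizons $T\to\infty$ and silent measures.

*Step 1: the peak frequency.* Since $\|q_i\|_K\lesssim1$, we have $M=\max_{i\ge1}\|q_i\|_{K_1}$ for large $T$. By the maximum principle, this value is attained at some $\zeta_T\in\partial\Omega_1\subset K\cup\mathbb T$. The bounds $|q_i|\lesssim e^{\ell g}$ and $\ell\le T/2$ force $g(\zeta_T)\ge\varepsilon$ for large $T$. Hence $\zeta_T\in\mathbb T$ and, along a subsequence,

$$\zeta_T\to\zeta\in(\mathbb T\cap\partial\Omega_1)\setminus K.$$

Take a small closed disc $V$ centred at $\zeta$ and disjoint from $K$. The set $V\setminus\mathbb D$ is connected, avoids $K_1$ and meets $\Omega_1$, so it lies in $\Omega_1$. There $g_1$ is positive and harmonic, and it vanishes on $V\cap\mathbb T$. By Schwarz reflection and Hopf's lemma,

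$$\frac{g_1(z)}{\log|z|}\to\tau\in(0,1]\qquad\text{as }z\to\zeta,\ |z|>1.$$

Since $1-\theta>m\theta$, we can choose $\delta>0$ such that

$$\alpha:=\tau\theta+4\delta,\qquad\beta:=\tau(1-\theta)-4\delta$$

satisfy $\beta>m\alpha$. Shrink $V$ so that $g_1(z)/\log|z|$ is within $\delta$ of $\tau$ on $V\setminus\mathbb D$.

*Step 2: localisation.* Define

$$\psi(z):=\Big(\frac{1+z/\zeta_T}{2}\Big)^{\lfloor\delta T\rfloor},\qquad \Phi:=q_0+\sum_{i\ge1}q_i\hat u_i=a\hat y-r_0-\sum_{i\ge1}r_i\hat u_i.$$

There are $c>0$ and $\rho_0>1$ such that, for large $T$, $|\psi|\le e^{-cT}$ on $\{1\le|z|\le\rho_0\}\setminus V$. Fix $\rho\in(1,\rho_0]$ with $\rho^2\le e^c$ and $\rho\le e^\varepsilon$. In particular $1\le M\rho^{-T}$.

On the part of the circle $|z|=\rho$ inside $V$, we have $|\psi|\le\rho^{\delta T}$. There Lemma 4 and (9) give

$$|q_i|\lesssim M\rho^{(\tau\theta+\delta)T},\qquad|\Phi|\lesssim|a\hat y|+1\lesssim M\rho^{-(\tau(1-\theta)-\delta)T}.$$

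On the rest of the circle, $|\psi|\le\rho^{-2T}$, while $|q_i|$ and $|\Phi|$ are $\lesssim M\rho^T$ by item 1) of Lemma 4. Therefore, on the whole circle $|z|=\rho$,

$$|\psi q_i|\lesssim M\rho^{(\alpha-2\delta)T},\qquad|\psi\Phi|\lesssim M\rho^{-(\beta+2\delta)T}.\tag{11}$$

*Step 3: an approximate null vector.* Put $d=\lceil\alpha T\rceil$ and $N=\lfloor\beta T\rfloor$, and write $\psi q_i=\sum_jc_i(j)z^j$ for $i\ge1$. Cauchy's estimates and (11) give

$$|c_i(j)|\lesssim M\rho^{-2\delta T}\qquad(j\ge d).\tag{12}$$

The function $\psi\Phi$ is a Laurent polynomial. The same estimates, applied to its coefficient of $z^{-k-1}$, give

$$\Big|\sum_{i=1}^m\ \sum_{0\le j<T-k}c_i(j)u_i(j+k)\Big|\lesssim M\rho^{-2\delta T}\qquad(0\le k<N).\tag{13}$$

Since $\alpha+\beta=\tau\le1$, we have $d+N\le T+1$. Thus every $j<d$ occurs in (13). By (12), the terms with $j\ge d$ can be dropped. The vector $\mathbf c=(c_i(j))_{j<d}\in\mathbb C^{md}$ therefore satisfies

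$$\|\mathbf c^\top H_{d,N}(u)\|_2\lesssim M\rho^{-2\delta T}.$$

On the other hand, $|(\psi q_i)(\zeta_T)|=M$ for some $i\ge1$. Together with (12), this gives $\|\mathbf c\|_2\ge M/(2\sqrt d)$ for large $T$. Hence

$$\sigma_{\min}(H_{d,N}(u))\lesssim\rho^{-2\delta T}.$$

Now $N/d\to\beta/\alpha>m$, and deleting columns cannot increase $\sigma_{\min}$ while the matrix remains wide. Any $\kappa\in(m,\beta/\alpha)$ then violates Definition 1. ∎

We can now solve Problem 2.

**Theorem 7.** *Suppose that Assumption 1 holds and that $u$ is rich. Then*

$$\lim_{T\to\infty}-\frac1T\log\mathcal E_T(u)=\frac{\gamma}{m+1},$$

*and the estimate $Y_-G$ defined by (7) attains this exponent.*

*Proof.* By Lemmas 5 and 6, (10) holds for every $\theta\in(0,1/(m+1))$. Let $\theta\to1/(m+1)$. The last claim follows from Lemma 1. ∎

*Remark 3.* Let $S$ be non-derogatory. As $\varepsilon\to0$, guaranteeing accuracy $\varepsilon$ takes $(1+o(1))\gamma^{-1}\log(1/\varepsilon)$ samples with the best bounded input. It takes asymptotically $m+1$ times as many with any rich input. Theorem 7 itself also allows derogatory $S$, so it covers recovery of the whole row $W(z)$.

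In output regulation, the data are also affected by an unmeasured exogenous signal [1, Section IV]. When the exosystem and the plant share no eigenvalue, subtracting the induced steady state moves this signal to the output. We impose (5) in those coordinates.

**Corollary 7.1.** *Suppose that Assumption 1 holds and that $u$ is rich. Suppose that only $y(k)+F\omega(k)$ is measured, where $\omega(k+1)=S_e\omega(k)$, the real matrix $S_e$ is known, and $F$ and $\omega(0)$ are arbitrary and unknown. Then the minimax exponent is still $\gamma/(m+1)$, even if $S_e=S$.*

*Proof.* The case $F=0$ shows that the exponent cannot be larger.

Let $\chi(z)=\sum_{j=0}^l\chi_jz^j$ be the characteristic polynomial of $S_e$. For any signal $s$, put $s'(k)=\sum_j\chi_js(k+j)$. This filter removes $F\omega$, and $(u',x',y')$ is a trajectory of (1) of length $T-l$. Its initial state is

$$x'(0)=\chi(A)x(0)+\sum_{i\ge1}p_i(A)b_i,$$

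where the polynomials $p_i$ depend only on $\chi$ and $u(0),\dots,u(l-1)$. Thus $x'(0)$ satisfies (5) up to a fixed constant.

Finally, $q^\top H_{d,N}(u')=(\chi q)^\top H_{d+l,N}(u)$. By Lemma 9 in the Appendix, $u'$ is rich. Theorem 7 and Remark 1 now apply. ∎

### D. Optimality of Rich Inputs

A designed input serves one pair $(S,L)$, whereas a rich input serves all of them. We now show that this generality cannot be had more cheaply. Recall that $g-g_1=g$ on $\mathbb T$.

**Definition 2.** An input of subexponential growth, possibly depending on $T$, is *$\theta$-broadband for $K$* if $\mathcal E_T(u,z)\lesssim e^{-\theta Tg(z)}$, locally uniformly in $z\in\mathbb T\setminus K$.

**Theorem 8.**

1. *Suppose that Assumption 1 holds and that $u$ is $\theta$-broadband for $K$, with $0<\theta\le1$. Then (10) holds. In particular, $\theta\le1/(m+1)$.*
2. *A fixed input of subexponential growth is rich if and only if it is $\theta$-broadband for every $\theta\in(0,1/(m+1))$ and every disc $K=\rho\mathbb D$ with $0<\rho<1$.*

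*Proof.* 1) Let $\mu$ be silent, $i\ge1$ and $t>0$. On $\mathbb T\cap\{g\ge t\}$, Lemma 1, (P1) and (9) give

$$|q_i|\le2e^{\ell g}\mathcal E_T(u,z)+|r_i|\lesssim1.$$

On the rest of $\mathbb T$, Lemma 4 gives $|q_i|\lesssim e^{\ell t}$. Since $t$ is arbitrary, $M\lesssim1$ and Lemma 5 applies. As $\gamma>0$, (10) forces $\theta\le1-m\theta$.

2) If $u$ is rich, the claim follows from Lemma 6, item 2) of Lemma 4, and Lemma 1.

Suppose that $u$ is not rich. Then there are $\kappa>m$, $\varepsilon>0$ and, for infinitely many $d$, a vector $q$ with

$$\|q\|_2=1,\qquad\|q^\top H_{d,N}(u)\|_2\le e^{-\varepsilon d},\qquad N=\lceil\kappa d\rceil.$$

Put $T=d+N$ and choose $\rho\in(0,1)$ with $\rho^{-(\kappa+1)}\le e^\varepsilon$. Let $p$ consist of the terms of $\sum_iq_i\hat u_i$ with exponent at least $-N$. The coefficients of its negative powers are the entries of $q^\top H_{d,N}(u)$.

The functions $h_0=-(\rho/z)^dp$ and $h_i=(\rho/z)^dq_i$ therefore vanish at infinity, satisfy (6), and are $\lesssim1$ on $|z|=\rho$. By Cauchy's formula, after division by $e^{o(T)}$ they are the transforms of a silent measure on $\rho\mathbb D$. Parseval's identity and Lemma 1 give, along these horizons,

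$$\sup_{z\in\mathbb T}\mathcal E_T(u,z)\gtrsim\rho^d\gtrsim\rho^{T/(1+\kappa)}.$$

Here $g=-\log\rho$ on $\mathbb T$. So $u$ is not $\theta$-broadband when $1/(1+\kappa)<\theta<1/(m+1)$. ∎

### E. Numerical Example

The heat equation in [1, Section III-E] has one input and $200$ states, so the rank condition used there requires at least $601$ samples. Exact sampling of a symmetric, stable diffusion model gives a symmetric state matrix with spectrum in $K=[0,1]$, however fine the spatial grid. For this set, $\cosh g(z)=|z|+|z-1|$.

Table I evaluates Theorems 2 and 7 at each conjugate pair of interpolation points used in [1]. Its entries are asymptotic slopes for the class $\mathcal S_K$, obtained from the formulas rather than by simulation.

**Table I.** Additional samples per decimal digit of guaranteed accuracy.

| Interpolation points | $\gamma$ | Best bounded input | Rich input |
|---|---|---|---|
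| $e^{\pm0.015\iota}$ | 0.173 | 13.3 | 26.6 |
| $e^{\pm0.483\iota}$ | 0.943 | 2.4 | 4.9 |
| $e^{\pm3.162\iota}$ | 1.763 | 1.3 | 2.6 |

Matching a derivative as well, as [1] does at the second pair, leaves these slopes unchanged. If a reaction term makes the model unstable, so that $K=[0,b]$ with $b>1$, the theorems still apply. At a conjugate pair $z,\bar z\in\mathbb T\setminus\{1\}$ they give $\cosh\gamma=(|z|+|z-b|)/b$, and the ratio of record lengths is still two.

## VI. Conclusion

For noise-free data from plants of unrestricted order in the class $\mathcal S_K$, we have determined the exact exponents with which moments can be recovered. With a non-derogatory generator matrix, a rich input needs asymptotically $m+1$ times as many samples as the best bounded experiment. No input of subexponential growth does better at all frequencies at once.

Two questions remain open. The first is the exponent under measurement noise. Our lower bounds on the error persist, but we have not bounded the noise gain of the estimator (7). The second is the exponent of the best designed experiment when several input directions are required at one interpolation point.

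## Appendix: Random Inputs Are Rich

We first bound a determinant from below and then use the shift structure to pass to singular values. For related estimates on random Toeplitz matrices, see [19], [20].

**Lemma 9.** *Let $q$ be a vector polynomial of degree less than $d$, and let $p$ be a scalar polynomial of degree at most $l$. Then*

$$\|pq\|_2\ge\big(2(d+l)\big)^{-l}\,\|p\|_1\,\|q\|_2.$$

*Proof.* Let $\deg f<d+l$ and $|\alpha|\le1$. Division by $z-\alpha$ recovers the coefficients of $f$ from those of $(z-\alpha)f$ through a sum of at most $d+l$ contractive shifts. For $|\alpha|>1$, apply the same argument to the reversed coefficients. In both cases,

$$\|(z-\alpha)f\|_2\ge\frac{\max\{1,|\alpha|\}}{d+l}\|f\|_2\ge\frac{1+|\alpha|}{2(d+l)}\|f\|_2.$$

Apply this to each factor of $p=c\prod_j(z-\alpha_j)$, and use $\|p\|_1\le|c|\prod_j(1+|\alpha_j|)$. ∎

**Theorem 10.** *Suppose that the scalars $u_i(k)$ are independent random variables whose densities and second moments are bounded by a common constant $D$. Then $u$ is almost surely rich.*

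*Proof.* By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $|u(k)|\le k$ for all large $k$. The square matrices $H_d:=H_{d,md}(u)$ then satisfy $\|H_d\|_2\le d^3$ for all large $d$.

Put $\xi_i=u_i(id-1)$ for $i=1,\dots,m$. This variable occurs once in each of the $d$ rows belonging to input $i$, in columns $(i-1)d,\dots,id-1$, and nowhere else. Together these positions form a permutation pattern. Hence $\det H_d$ has degree at most $d$ in each $\xi_i$, and the coefficient of $\prod_i\xi_i^d$ is $\pm1$.

Let $Q_0=\det H_d$, and let $Q_i$ be the coefficient of $\xi_i^d$ in $Q_{i-1}$, so that $Q_m=\pm1$. Condition on all variables except $\xi_i$. If $Q_i\ne0$, then

$$Q_{i-1}=Q_i\prod_{j=1}^d(\xi_i-\alpha_j)$$

with fixed complex numbers $\alpha_j$. The probability that some $|\xi_i-\alpha_j|$ is less than $d^{-3}$ is at most $2Dd^{-2}$. A union bound over $i$ and the Borel–Cantelli lemma show that, almost surely,

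$$|\det H_d|\ge d^{-3md}\qquad\text{for all large }d.$$

Fix such a realisation and put $l=\lceil\sqrt d\rceil$. Let $s$ be the $(l+1)$th smallest singular value of $H_{d+l}$. The norm and determinant bounds give

$$s\ge(d+l)^{-6m(d+l)/(l+1)}=e^{-o(d)}.$$

Let $\kappa>m$ and $N=\lceil\kappa d\rceil$. For large $d$ we have $N\ge m(d+l)+l$. Take $q\in\mathbb C^{md}$ with $\|q\|_2=1$. The multiples $pq$ with $\deg p\le l$ form a space of dimension $l+1$. By the Courant–Fischer theorem, some $p\ne0$ satisfies

$$s\,\|pq\|_2\le\|(pq)^\top H_{d+l}\|_2\le\|p\|_1\,\|q^\top H_{d,N}(u)\|_2.$$

The second inequality holds because $(z^jq)^\top H_{d+l}$ is a segment of the row $q^\top H_{d,N}(u)$ for $0\le j\le l$. Lemma 9 now gives

$$\sigma_{\min}\big(H_{d,N}(u)\big)\ge s\,\big(2(d+l)\big)^{-l}\ge e^{-o(d)}.$$

Thus $u$ is rich. ∎
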